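\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}

\title{A Covariance Formula for Submission Fees\\ in Risk-Taking Contests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of both of Whitmeyer's theorems on submission fees in symmetric winner-take-all stopping contests, under his assumptions. The marginal effect of the fee, whether on average performance or on the winner's, is a covariance, and the theorems hold because two increasing functions of a random variable have non-negative covariance. For Brownian motion with negative drift, the same formula identifies the fee that maximizes the winner's expected performance.
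\end{abstract}

\noindent\textbf{\textit{JEL Classifications:}} C72; C73; D81

\section{Introduction}

An architect sees how her design has turned out before she pays to enter it in a competition. A scientist sees her pilot data before she spends a month on a grant application. Each will withhold a poor result, and knowing this changes how much risk she takes in the first place. A principal may therefore want to charge for submissions even if she keeps none of the money.

\citet{W} (henceforth W) shows that this happens in the contest of \citet{SS}, where identical agents privately stop independent diffusions and the highest entry wins. His main result consists of two theorems about the symmetric equilibrium. The first (his Theorem 3.3) ranks fees by the expected utility of one agent's performance. The second (his Theorem 3.6) concerns the winner. Suppose that the diffusions are Brownian motions with drift or exponential Brownian motions, with drift below the bounds given in Section \ref{main}. With positive drift, the largest permitted fee then maximizes both average and winning performance. With negative drift, a zero fee is best for the average but never for the winner.

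This paper derives both theorems from one observation. Measure performance in the units that make the diffusion driftless, and raise the fee slightly. Quantile by quantile, \textit{each submitted entry moves away from the mean submitted entry, at a speed proportional to its distance from that mean}. The principal's marginal gain is the average of this displacement times her marginal value of the entry. It is thus proportional to the covariance between the entry and its marginal value. To sign it, we only have to see that the marginal value is monotone, and in every case of W's theorems this is either the hypothesis or evident on inspection.

The formula also answers a further question. For Brownian motion with negative drift, the winner's expected performance is single-peaked in the fee, and the peak solves an explicit equation.

\subsection{Related Work}

The model, Proposition \ref{eqm}, Theorems \ref{avg} and \ref{top}, and Corollary \ref{cor} are due to W.\footnote{Throughout, numbering and comparisons refer to the 2021 arXiv version of W.} His proofs adapt those of \citet{NZ} (henceforth NZ), who vary the prizes instead of a fee. He first proves that any two equilibrium distributions cross exactly once. Two integrations by parts then give the first theorem. For the second, he treats non-negative drift by comparing quantile functions and invoking the first theorem, and negative drift by a separate calculation for each process. Here a single derivative replaces all of these steps, and neither theorem depends on the other.

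Our tools are old. The covariance inequality is Chebyshev's \citep[see][]{HLP}. The device of differentiating a family of distributions while one expected utility is held fixed appears in \citet{DS}. Closest to our argument are the negative-drift cases of NZ's Theorem 3.8 and W's Theorem 3.6. Each differentiates the winner's performance at an endpoint of the design space and, for Brownian motion, signs the result using a monotone weight. What we add is the exact covariance formula, which covers both objectives and all positive fees without reference to a particular process.

To keep the paper self-contained, we also derive the equilibrium. That proof is the standard concavification argument, which W sketches with reference to \citet{FN}, and we claim no novelty for it.

\section{The Main Analysis}\label{main}

Each of $n\geq 2$ agents privately observes an independent copy of a non-negative diffusion that starts at $x_0>0$ and is absorbed at $0$. She stops it and then decides whether to submit the stopped value for a fee $c\in[0,\bar c]$, where $0<\bar c<1$. The highest submission wins a prize of $1$, with ties broken uniformly. An agent who withholds her value earns $0$.

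Let $s$ be the scale function of the diffusion. We assume that it is continuous on $[0,\infty)$ with a continuous, positive derivative on $(0,\infty)$, and normalize it so that $s(0)=0$ and $s(x_0)=1$. With $\theta:=-2\mu/\sigma^2$, the two leading cases are
\begin{itemize}
\item Brownian motion with drift, $dX_t=\mu\,dt+\sigma\,dB_t$, for which $s(x)=(e^{\theta x}-1)/(e^{\theta x_0}-1)$, read as $x/x_0$ when $\mu=0$;
\item exponential Brownian motion, $dX_t=\mu X_t\,dt+\sigma X_t\,dB_t$ with $2\mu<\sigma^2$, for which $s(x)=(x/x_0)^{1+\theta}$.
\end{itemize}
In both, $s$ is strictly concave if $\mu>0$, linear if $\mu=0$, and strictly convex if $\mu<0$.

Like W, we study the game in the reduced form supplied by Skorokhod embedding \citep{PP}. A strategy is a distribution $F$ on $[0,\infty)$ with $\int s\,dF=1$, together with a possibly random submission rule.\footnote{Stopping times can also produce $\int s\,dF<1$ when $s$ is unbounded (see Lemma 2.1 of NZ). Admitting these distributions changes nothing, as we check at the end of Appendix \ref{eqmproof}.} Define
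\[
p(c):=1-c^{\frac{1}{n-1}}\qquad\text{and}\qquad
\lambda(c):=\int_c^1p(t)\,dt=\frac{1-nc+(n-1)c^{\frac{n}{n-1}}}{n}.
\]
We assume throughout that $(1-\bar c)/\lambda(\bar c)<s(\infty)$. This is W's parametric assumption, and in the leading cases it restricts only Brownian motion with positive drift. The ratio $\lambda(c)/(1-c)$ is the average of the strictly decreasing function $p$ over $[c,1]$. Hence
\[
\bar x(c):=s^{-1}\left(\frac{1-c}{\lambda(c)}\right)
\]
is well defined, continuous, and strictly increasing on $[0,\bar c]$.

\begin{proposition}\label{eqm}
For each $c\in[0,\bar c]$, the contest has exactly one symmetric equilibrium, up to null events. Agents submit precisely their positive values, and stopped values have the cdf
\begin{equation}\label{F}
F_c(x)=\min\left\{1,\ c+\lambda(c)s(x)\right\}^{\frac{1}{n-1}},\qquad x\geq 0.
\end{equation}
\end{proposition}

Let $X_1,\dots,X_n$ be the equilibrium values, and let $Z$ be a \textit{submitted entry}, that is, a draw from $F_c$ conditional on being positive. It has a positive density on $(0,\bar x(c))$. An agent submits with probability $1-F_c(0)=p(c)$, so the constraint $\int s\,dF_c=1$ becomes
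\begin{equation}\label{mean}
\E_c[s(Z)]=1/p(c).
\end{equation}

\section{Comparative Statics}\label{compstat}

All proofs are in Appendix \ref{app}. The following lemma treats average performance ($k=1$) and winning performance ($k=n$) together. Derivatives at $0$ and $\bar c$ are one-sided, and monotonicity is weak unless we say otherwise.

\begin{lemma}\label{key}
Let $\phi\colon\mathbb{R}_+\to\mathbb{R}$ be absolutely continuous on bounded intervals, let $1\leq k\leq n$, and put $V(c):=\E_c[\phi(\max\{X_1,\dots,X_k\})]$. Then $V$ is continuous on $[0,\bar c]$. At every $c\in(0,\bar c]$, and also at $c=0$ when $k=n$,
\begin{equation}\label{cov}
V'(c)=\frac{k\,p(c)^2}{\lambda(c)}\,\Cov_c\big(s(Z),w(Z)\big),
\qquad\text{where}\quad w:=F_c^{\,k-1}\,\frac{\phi'}{s'}.
\end{equation}
In particular, at these fees, if $w$ is increasing (decreasing) on $(0,\bar x(c))$, then $V'(c)\geq 0$ ($V'(c)\leq 0$), strictly unless $w$ is almost everywhere constant there.
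\end{lemma}

For $k=1$ the weight is $w=\phi'/s'$, and we obtain W's first theorem. It holds for any scale function as in Section \ref{main}, and his assumption that $\phi$ is increasing is not needed.

\begin{theorem}[W, Theorem 3.3]\label{avg}
Let $0\leq\hat c<c\leq\bar c$, and let $\phi\colon\mathbb{R}_+\to\mathbb{R}$ be absolutely continuous on bounded intervals.
\begin{enumerate}
\item $\E_{c}[\phi(X_1)]\geq\E_{\hat c}[\phi(X_1)]$ whenever $\phi'/s'$ is increasing on $(0,\bar x(c))$.
\item $\E_{c}[\phi(X_1)]\leq\E_{\hat c}[\phi(X_1)]$ whenever $\phi'/s'$ is decreasing on $(0,\bar x(c))$.
\end{enumerate}
In either case, equality requires $\phi$ to be an affine function of $s$ on $[0,\bar x(c)]$.
\end{theorem}

Take $\phi(x)=x$. In the leading cases, $1/s'$ is strictly increasing if $\mu>0$ and strictly decreasing if $\mu<0$, which gives the next statement.

\begin{corollary}\label{cor}
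For Brownian motion with drift and for exponential Brownian motion, expected total performance rises strictly with the fee if $\mu>0$ and falls strictly if $\mu<0$. Its only maximizer is $\bar c$ in the first case and $0$ in the second.
\end{corollary}

We turn to the winner's expected performance, $M(c):=\E_c[\max_iX_i]$. Now $k=n$ and $\phi(x)=x$, so by \eqref{F} the weight on $(0,\bar x(c))$ is
\begin{equation}\label{w}
w=\frac{c+\lambda(c)s}{s'}.
\end{equation}
Inspecting this ratio gives W's second theorem.

\begin{theorem}[W, Theorem 3.6]\label{top}
Consider Brownian motion with drift or exponential Brownian motion.
\begin{enumerate}
\item If $\mu\geq0$, then $M$ is strictly increasing, so its only maximizer on $[0,\bar c]$ is $\bar c$.
\item If $\mu<0$, then $M$ attains its maximum on $[0,\bar c]$, and every maximizer is strictly positive.
\end{enumerate}
\end{theorem}

For Brownian motion with negative drift, the weight \eqref{w} is monotone at every fee, and its direction switches once as the fee rises. This locates the optimum, which W's theorem does not.

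\begin{proposition}\label{opt}
Consider Brownian motion with drift $\mu<0$, and put $\beta:=e^{-2\mu x_0/\sigma^2}-1$. The equation
\[
\lambda(c^*)=\beta c^*
\]
has a unique root $c^*\in(0,1)$. On $[0,\bar c]$, the function $M$ is strictly increasing below $c^*$ and strictly decreasing above it, so its only maximizer is $\min\{c^*,\bar c\}$.
\end{proposition}

With two agents, for instance, $\lambda(c)=(1-c)^2/2$ and $c^*=1+\beta-\sqrt{\beta(\beta+2)}$.

\section{Discussion}

In the units of $s$, a higher fee stretches the submitted entries about their mean. A principal gains from this if her marginal value rises with the entry. When she cares about the winner, that marginal value contains the probability of winning, $c+\lambda(c)s$. At a zero fee this probability starts from zero, and in both leading cases it grows fast enough to outweigh any negative drift. At a high fee even the worst entry often wins, because rivals seldom submit, and the drift can prevail.

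The proof of Theorem \ref{top} uses little about the two processes. In the general setting of Section \ref{main}, its first conclusion holds whenever $s$ is concave, and its second whenever $\log s$ is strictly concave.

\appendix

\section{Omitted Proofs}\label{app}

We write $p$ and $\lambda$ for $p(c)$ and $\lambda(c)$. The proofs after Appendix \ref{eqmproof} use the equilibrium only through \eqref{F} and \eqref{mean}.

\subsection{Proposition \ref{eqm} Proof}\label{eqmproof}

\begin{proof}
Measure values by $y=s(x)\in[0,s(\infty))$, so that the feasible distributions are those with mean $1$. For $b>0$, the cdf $\min\{1,c+by\}^{1/(n-1)}$ has mean
\begin{equation}\label{slope}\tag{A1}
\int_0^{(1-c)/b}p(c+by)\,dy=\lambda/b.
\end{equation}

\textit{Existence.} By \eqref{slope}, $F_c$ is feasible. Against the stated strategy, submitting $y$ earns $\min\{1-c,\lambda y\}$ and withholding it earns $0$. Both are at most $\lambda y$, so no strategy earns more than $\lambda$. The stated strategy earns exactly $\lambda$.

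\textit{Uniqueness.} Fix a symmetric equilibrium with stopped value $Y$. Let $\pi(y)$ be the probability that an entry $y$ wins, and let $v(m)$ be the supremum of an agent's payoff over strategies with mean $m$. Strategies can be mixed, so the bounded function $v$ is concave and has a supporting line $\ell(y)=a+by$ at $1$. Then $\max\{0,\pi-c\}\leq v\leq\ell$, and in particular $a\geq0$. The equilibrium payoff is $v(1)=\E[\ell(Y)]$, so
\begin{equation}\label{tight}\tag{A2}
\text{almost surely, the action taken at $Y$ has expected payoff $\ell(Y)$.}
\end{equation}

No single value $y$ is submitted with positive probability. Otherwise $\pi(y)-c=\ell(y)$, and ties would make $\pi$ jump up just to the right of $y$, contradicting $\pi-c\leq\ell$. Thus $\pi=H^{n-1}$, where $H(y)$, the probability that a given rival submits nothing above $y$, is continuous.

Let $K$ be the support of the submitted values. It is non-empty, since a lone entrant earns $1-c>0$. By \eqref{tight} and continuity, $H^{n-1}=c+\ell$ on $K$. As $H$ is increasing and not constant on $K$, we have $b>0$. So $\ell(y)>0$ for $y>0$, and by \eqref{tight} positive values are almost surely submitted. Hence $H$ is the cdf of $Y$.

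If $H(y)<1$, let $y'$ be the least point of $K$ with $y'\geq y$. Then
\[
c+\ell(y)\geq H(y)^{n-1}=H(y')^{n-1}=c+\ell(y')\geq c+\ell(y).
\]
Therefore $H^{n-1}=\min\{1,c+\ell\}$ everywhere. If $a>0$, then $Y$ has an atom at $0$, which is withheld and earns $0<\ell(0)$, contrary to \eqref{tight}. So $a=0$, and \eqref{slope} gives $b=\lambda$.

If means below $1$ are admitted, the existence argument is unchanged. For uniqueness, define $v(m)$ using means at most $m$. Then $b\geq0$ and $v(1)\geq\E[\ell(Y)]$, which yields both \eqref{tight} and $b(1-\E[Y])=0$. As before $b>0$, so $\E[Y]=1$ and the rest of the argument applies.
\end{proof}

\subsection{Lemma \ref{key} Proof}

\begin{proof}
The maximum of $k$ values has cdf $F_c^k$, so
\[
V(c)=\phi(0)+\int_0^{\bar x(\bar c)}\left(1-F_c(x)^k\right)\phi'(x)\,dx.
\]
This is continuous by dominated convergence. Moreover, $F_c^k=\min\{1,c+\lambda s\}^{k/(n-1)}$ is Lipschitz in the fee, uniformly on $[0,\bar x(\bar c)]$, near each fee in the statement: for $c>0$ the base stays away from $0$, and for $k=n$ the exponent exceeds $1$. We may therefore differentiate under the integral.

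For $x>\bar x(c)$ we have $\partial_cF_c(x)=0$. For $0<x<\bar x(c)$, the cdf depends on $(c,x)$ only through $c+\lambda s(x)$, whose partial derivatives are $1-ps$ and $\lambda s'$. Thus
\[
-\partial_cF_c=\frac{ps-1}{\lambda s'}\,\partial_xF_c.
\]
Since $Z$ has density $\partial_xF_c/p$,
\[
V'(c)=\frac{k}{\lambda}\int_0^{\bar x(c)}(ps-1)\,w\,\partial_xF_c\,dx
=\frac{kp^2}{\lambda}\,\E_c\left[\left(s(Z)-\frac1p\right)w(Z)\right].
\]
By \eqref{mean}, this is \eqref{cov}.\footnote{The variable $w(Z)$ is integrable, since $w\,\partial_xF_c=\lambda F_c^{k+1-n}\phi'/(n-1)$ and $F_c^{k+1-n}$ is bounded when $c>0$ or $k=n$.} Finally, if $Z'$ is an independent copy of $Z$, the covariance equals
\[
\tfrac12\,\E_c\big[(s(Z)-s(Z'))(w(Z)-w(Z'))\big].
\]
For monotone $w$ the product has the asserted sign, and it vanishes only when $w(Z)=w(Z')$.
\end{proof}

\subsection{Theorem \ref{avg} Proof}

\begin{proof}
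Apply Lemma \ref{key} with $k=1$. In part 1, $V'(t)\geq0$ for all $t\in(\hat c,c]$, because $\bar x(t)\leq\bar x(c)$. Hence $V(c)\geq V(\hat c)$. Equality forces $V$ to be constant on $[\hat c,c]$, so $V'(c)=0$. Then $\phi'/s'$ is almost everywhere constant on $(0,\bar x(c))$, and $\phi$ is affine in $s$ on $[0,\bar x(c)]$. Part 2 is part 1 for $-\phi$.
\end{proof}

\subsection{Theorem \ref{top} Proof}

\begin{proof}
Apply Lemma \ref{key} with the weight \eqref{w}. If $\mu\geq0$, its numerator is positive and strictly increasing, and its denominator is positive and decreasing. Hence $M'>0$ on $[0,\bar c]$.

If $\mu<0$, take $c=0$. The weight is then a positive multiple of $s/s'$, which equals $(1-e^{-\theta x})/\theta$ for Brownian motion with drift and $x/(1+\theta)$ for exponential Brownian motion. Both are strictly increasing, so $M'(0)>0$. The continuous function $M$ therefore attains its maximum, and not at $0$.
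\end{proof}

\subsection{Proposition \ref{opt} Proof}

\begin{proof}
Here $\theta>0$ and $s(x)=(e^{\theta x}-1)/\beta$, so \eqref{w} reads
\[
w(x)=\frac{\lambda-(\lambda-\beta c)\,e^{-\theta x}}{\theta}.
\]
By Lemma \ref{key}, $M'(c)$ has the sign of $\lambda(c)-\beta c$. This expression is continuous and falls strictly from $1/n$ at $c=0$ to $-\beta<0$ at $c=1$.
\end{proof}

\end{document}
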